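\documentclass[letterpaper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\val}{\mathrm{val}}

\title{The approximation threshold\\ for the training cost of label trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Probabilistic label trees, which generalize hierarchical softmax, arrange the $m$ labels of a classification problem in a hierarchy. Any balanced binary tree has training cost within a factor $O(\log m)$ of the optimum, and it has been open whether a polynomial-time algorithm can achieve $o(\log m)$. We show that the ratio $\varepsilon\log m+O(1)$ is achievable in polynomial time for every fixed $\varepsilon>0$. We also show that, under the randomized Gap Exponential Time Hypothesis, the ratio $o(\log m)$ is not, even if each label occurs in only two examples. The same threshold holds for the binary merging problem. Both proofs treat the cost as the total length of a tree, a viewpoint shared with minimum-evolution objectives for hierarchical clustering.
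\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background}
When a classification problem has very many labels, it is too expensive to show every example to a separate classifier for each label. A standard remedy is to place the labels at the leaves of a tree and to train a classifier at each vertex, using only the examples that carry a label below its parent. This gives hierarchical softmax~\cite{MB05} and its multi-label generalization, probabilistic label trees~\cite{JDB16,PKH18,WJK18}. The amount of work depends on the tree, so choosing the tree is a hierarchical clustering problem on the labels.

Busa-Fekete et al.~\cite{BDG19} showed that minimizing the training cost is NP-hard. They gave near-optimal algorithms for multi-class data and for nested labels. For general data with $m$ labels, they obtained the approximation ratio $3\lceil\log_3 m\rceil$ from a balanced tree that ignores the data. They pointed out that a ratio of $o(\log m)$ would also solve an open problem on binary merging, for which Ghosh et al.~\cite{GGGK15} had given $O(\log m)$-approximations. To our knowledge, no better ratio in terms of $m$ has been published for either problem (see also~\cite{JWD20}), and neither has a hardness of approximation result.

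In this paper we determine the threshold, assuming the randomized Gap Exponential Time Hypothesis for the lower bound. The constant in front of $\log m$ can be made as small as desired, but the order of growth cannot be improved. Our view of the cost parallels Roch's interpretation of a sum over the vertices of a hierarchy as a total length~\cite{Roch22} (see Section~\ref{sec:motivation}).

\paragraph{Definitions and main results}
An instance has $n$ examples and a set of labels $L=\{1,\ldots,m\}$, where $m\geq2$. Label $j$ is carried by a non-empty set $X_j$ of examples. For $A\subseteq L$, let
$$
f(A)=\Bigl|\bigcup_{j\in A}X_j\Bigr|,\qquad w(A)=\sum_{j\in A}|X_j|,\qquad W=w(L).
$$
The function $f$ is monotone and subadditive, and $f\leq w$.

\begin{definition}[Label tree]
A \emph{label tree} is a rooted tree $T$ with leaf set $L$. It is a \emph{hierarchy} if each internal vertex has exactly two children.
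\end{definition}
\noindent We write $S_T$ for the set of internal vertices, $L_T[v]$ for the set of leaves below $v$, and $\deg(v)$ for the number of children of $v$.

\begin{definition}[Costs~\cite{BDG19,GGGK15}]
The \emph{training cost} of a label tree and the \emph{merging cost} of a hierarchy are, respectively,
$$
C(T)=n+\sum_{s\in S_T}\deg(s)\,f(L_T[s])
\qquad\text{and}\qquad
\Gamma(T)=W+\sum_{s\in S_T}f(L_T[s]).
$$
Their minimum values are denoted by $C^*$ and $\Gamma^*$.
\end{definition}
\noindent Thus $C(T)$ counts the pairs consisting of an example and a classifier trained on it, while $\Gamma(T)$ is the sum of $f(L_T[v])$ over all vertices $v$, leaves included. Minimizing $\Gamma$ is the binary merging problem. Our first result is unconditional.

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $b\geq3$, a deterministic algorithm with running time $m^b\,\mathrm{poly}(m,n)$ finds a hierarchy $T$ with $\Gamma(T)\leq\alpha_b\Gamma^*$ and $C(T)\leq4\alpha_bC^*$, where
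$$
\alpha_b=\frac{1+\ln\ln b}{\ln b}\,\lceil\log_2m\rceil+\lceil\log_2b\rceil+2.
$$
\end{theorem}
\noindent A large constant $b$ gives the ratio $\varepsilon\log m+O(1)$ in polynomial time. Taking $b$ of order $\log m$ gives $o(\log m)$ in quasi-polynomial time. In particular, unless $\mathrm{P}=\mathrm{NP}$, there is no fixed $\varepsilon>0$ for which the ratio $\varepsilon\log m$ is NP-hard for large $m$. A matching lower bound has to let the constant depend on the exponent of the running time. We obtain one from the following standard hypothesis~\cite{Dinur16,MR17}.

\begin{definition}[Randomized Gap-ETH\footnote{The hypothesis is often stated for formulas with linearly many clauses. The bounded-occurrence form follows by the linear-size reduction of~\cite{PY91}.}]\label{def:gapeth}
The \emph{randomized Gap Exponential Time Hypothesis} asserts that there are constants $\delta,\xi\in(0,1)$ and an integer $D\geq1$ such that no bounded-error randomized algorithm solves the following problem in time $O(2^{\xi r})$. Given a $3$-CNF formula with $r$ clauses, each variable occurring in at most $D$ of them, decide whether it is satisfiable or every assignment violates at least $\delta r$ clauses.
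\end{definition}

A \emph{graph instance} is one whose examples are the non-isolated vertices of a graph and whose labels are its edges, each edge being carried by its two endpoints. Such an instance has $n\leq W=2m$.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume randomized Gap-ETH. For every $d\geq1$ there is $\varepsilon_d>0$ such that no bounded-error randomized algorithm with running time $O(m^d)$ distinguishes, on all large graph instances, between
$$
\Gamma^*\leq700\,m\qquad\text{and}\qquad\Gamma^*\geq\varepsilon_d\,m\log_2m.
$$
Consequently, neither the training cost nor the merging cost has a randomized polynomial-time $o(\log m)$-approximation.
\end{theorem}
\noindent So, under the hypothesis, no polynomial-time method improves on the worst-case ratio of an arbitrary balanced tree by more than a constant factor. We do not determine the best constant for a given exponent $d$: our $\varepsilon_d$ is much smaller than the constant in Theorem~\ref{thm:upper}.

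\paragraph{Organization}
Section~\ref{sec:motivation} explains the ideas and their origins, and describes the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the proofs of the two theorems.

\section{Motivation}
\label{sec:motivation}

Roch~\cite{Roch22} studies objectives that assign a height to each internal vertex of a hierarchy and add up the heights. Up to a shift, such a sum is the total edge length of the tree. Minimizing it is therefore a form of the minimum evolution principle of phylogenetics, and linkage methods are greedy algorithms for it (for average linkage, see also~\cite{MSW17}). Our heights do not come from a dissimilarity, so the consistency theorem of~\cite{Roch22} does not apply. We share with that work the interpretation as a length, together with the device of restricting a hierarchy to a subset of its leaves.

\paragraph{Total length}
Draw a hierarchy $T$ with its leaves at height $0$ and each $s\in S_T$ at height $f(L_T[s])$. Add an edge from the root up to height $W$. Since $f$ is monotone, all edges have non-negative length. For $0<\tau<W$, the number of edges that go from height at most $\tau$ to height above $\tau$ is
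$$
N_T(\tau)=1+|\{s\in S_T:f(L_T[s])>\tau\}|.
$$
Hence the total length is
\begin{equation}\label{eq:length}
\int_0^WN_T(\tau)\,d\tau=\Gamma(T).
\end{equation}

Identity~\eqref{eq:length} lets us pass from small sets of labels to the whole tree. Suppose that no set of at most $b$ labels overlaps much, in the sense that $f(A)$ is comparable to $w(A)$. A cluster of height $\tau$ then has room for only a few labels of size between $\tau/b$ and $\tau$, so many edges cross height $\tau$. Each label that is not too large takes part in this argument on $\ln b$ scales, and the length is of order at least $\ln b$ times the total size of these labels. This is Claim~\ref{claim:length} below. We use it with constant $b$ for the algorithm, and with $b$ a small power of $m$ for the lower bound.

\paragraph{A greedy algorithm}
By the argument above, if a short hierarchy exists then some small set of labels overlaps substantially. Such a set can be found by enumeration. This suggests an agglomerative method that merges up to $b$ labels at a time. Call a binary tree with $g$ leaves \emph{balanced} if its depth is $\lceil\log_2g\rceil$.
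\begin{enumerate}
\item[0.] \textit{Greedy grouping}
\item[1.] Input: sets $X_1,\ldots,X_m$ and an integer $b\geq3$.
\item[2.] Let $H=\{j:|X_j|>W/b\}$ and $U=L\setminus H$.
\item[3.] While $U$ is non-empty:
\begin{enumerate}
\item[a-] Find a non-empty $A\subseteq U$ with $|A|\leq b$ minimizing $f(A)/w(A)$.
\item[b-] Build a balanced hierarchy on $A$, and remove $A$ from $U$.
\end{enumerate}
\item[4.] Join the roots of these hierarchies by a balanced binary tree.
\item[5.] Join the result to a balanced hierarchy on $H$ under a new root, and output the tree. (If one of the two parts is empty, output the other.)
\end{enumerate}
Step 3 is the greedy rule for weighted set cover~\cite{Chvatal79}. Its usual loss of $\ln b$ would cancel our gain. The loss is only $1+\ln\ln b$ here because no ratio exceeds $1$, as in the analysis of relative greedy algorithms~\cite{Zel96}.

\paragraph{Hiding a short hierarchy}
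In a graph instance, $f(A)$ is the number of vertices touched by the edge set $A$. A complete bipartite graph, or biclique, with sides of equal size has a hierarchy of linear cost, obtained by halving the two sides in turn. In contrast, if all subgraphs with up to $m^{\Omega(1)}$ vertices are sparse, then every hierarchy has length $\Omega(m\log m)$. So we want it to be hard to tell a graph that is evenly covered by large bicliques from a locally sparse one.

The closest earlier result is the Gap-ETH hardness of finding one large biclique, due to Chalermsook et al.~\cite{CCK17} and based on work of Manurangsi~\cite{Man17}. Like them, we join randomly sampled partial views of an assignment when they are consistent. One biclique does not help us, however, since it contains a negligible fraction of the labels. To cover all the edges we randomize the assignment so that a pair of views reveals nothing about it. Feige and Kilian~\cite{FK98} used zero knowledge in this way to pass from independent sets to colorings.

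Our randomization has two layers. The outer one is three-party secret sharing, as in~\cite{IKOS07,GMO16}. The inner one stores shares in a matrix, of which one view reads a combination of rows and the other a combination of columns, as in Blom's key distribution scheme~\cite{Blom84}. The two readings have exactly one bit in common. This is what allows every edge to be covered with the same probability.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

We begin with two claims that are used for both theorems. The first is essentially~\cite[Lemma 1]{BDG19}.

\begin{claim}[Reduction to merging cost]\label{claim:costs}
Every hierarchy $T$ satisfies $C(T)\leq n+2\Gamma(T)$. Moreover, $\Gamma^*\leq2(C^*-n)$.
\end{claim}
\begin{proof}
The first inequality is immediate. For the second, take a label tree $T$ of training cost $C^*$. Replace each internal vertex $s$ by a binary tree on its children, suppressing $s$ if it has one child. This creates $\deg(s)-1$ internal vertices, each of height at most $f(L_T[s])$. The heights in the resulting hierarchy thus sum to at most $C^*-n$. Charging each leaf to its parent in $T$ shows that also $W\leq C^*-n$.
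\end{proof}

\begin{claim}[Length bound]\label{claim:length}
Let $b\geq2$ be an integer, let $\lambda\in(0,1]$, and let $U\subseteq L$ be such that $|X_j|\leq W/b$ for all $j\in U$. If $f(A)\geq\lambda w(A)$ for all $A\subseteq U$ with $|A|\leq b$, then
$$
\Gamma^*\geq\lambda\,w(U)\ln b.
$$
\end{claim}
\begin{proof}
Let $T$ be a hierarchy. Put $y_j=\lambda|X_j|$ and $y(A)=\sum_{j\in A}y_j$. For $0<\tau<W$, let
$$
U_\tau=\{j\in U:y_j\leq\tau<by_j\}.
$$
The leaf sets below the $N_T(\tau)$ edges crossing height $\tau$ partition $L$. Each such set $Q$ is a single leaf or has $f(Q)\leq\tau$.

We check that $y(Q\cap U_\tau)\leq\tau$. For a single leaf, this follows from the definition of $U_\tau$. Suppose that $f(Q)\leq\tau$. If $Q\cap U_\tau$ had a subset $A$ of size $b$, then $\tau<y(A)\leq f(A)\leq f(Q)$, a contradiction. So $|Q\cap U_\tau|<b$, and the hypothesis gives $y(Q\cap U_\tau)\leq f(Q\cap U_\tau)\leq\tau$.

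Summing over $Q$ gives $N_T(\tau)\geq y(U_\tau)/\tau$. Since $by_j\leq W$ for $j\in U$, identity~\eqref{eq:length} yields
\[
\Gamma(T)\geq\sum_{j\in U}y_j\int_{y_j}^{by_j}\frac{d\tau}{\tau}=\lambda\,w(U)\ln b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Greedy grouping clearly has the stated running time. Let $A_1,\ldots,A_g$ be the sets it chooses. Let $x_i$ be the value of $w(U)$ just before $A_i$ is chosen, and let $x_{g+1}=0$. Put $\lambda_i=f(A_i)/w(A_i)$ and $P=\Gamma^*/\ln b$. By the choice of $A_i$, Claim~\ref{claim:length} applies to the current $U$ with $\lambda=\lambda_i$. Hence $\lambda_i\leq\min\{1,P/x_i\}$. As $x_1\leq W\leq\Gamma^*$ and $P\leq\Gamma^*$,
\begin{equation}\label{eq:groups}
\sum_{i=1}^gf(A_i)=\sum_{i=1}^g\lambda_i(x_i-x_{i+1})
\leq\int_0^{\Gamma^*}\min\Bigl\{1,\frac Px\Bigr\}\,dx
=\frac{1+\ln\ln b}{\ln b}\,\Gamma^*.
\end{equation}

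The sets $H,A_1,\ldots,A_g$ partition $L$, and each has at most $b$ elements. A balanced hierarchy on one of them, say $A$, has at most $\lceil\log_2b\rceil+1$ levels, each contributing at most $w(A)$ to the cost. The vertices created in Step 4 lie on at most $\lceil\log_2m\rceil$ levels. By subadditivity, each of these levels contributes at most $\sum_if(A_i)$. The root contributes at most $W$. Altogether,
$$
\Gamma(T)\leq(\lceil\log_2b\rceil+2)\,W+\lceil\log_2m\rceil\sum_{i=1}^gf(A_i)\leq\alpha_b\Gamma^*,
$$
by~\eqref{eq:groups}. Finally, Claim~\ref{claim:costs} gives $C(T)\leq n+4\alpha_b(C^*-n)\leq4\alpha_bC^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Fix an integer $t\geq1$, which will be chosen at the end as a function of $d$. We are given a formula with $r$ clauses as in Definition~\ref{def:gapeth}. Call it \emph{far} if every assignment violates at least $\delta r$ clauses. Let $q=\lceil r/t^2\rceil$. Throughout, $r$ is large in terms of $t$, $\delta$ and $D$; in particular, $q\leq2r/t^2$. We use the constants
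$$
k=3t,\qquad\Delta=21Dt^4,\qquad\kappa=4^{-k},\qquad\Lambda=2^{(k^2+k+1)\Delta},\qquad
\zeta=\frac{\kappa}{\Delta\Lambda^2},\qquad\eta=\frac{\zeta\delta}{16\Delta^2}.
$$

\paragraph{Tables and tests}
Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equation $\ell_1p_1+\ell_2p_2+\ell_3p_3=1$ over $\F$, where $p_1,p_2,p_3$ are new variables. These can be set to satisfy the equation if and only if the clause is true. We now have $r$ quadratic equations in at most $6r$ variables.

Pack the variables and the equations arbitrarily into $t\times t$ arrays, padding with unused variables and trivial equations. We obtain variables $x_i\in\F^{t\times t}$ for $i\in I$ and constraints $P_c(x)=0$ for $c\in J$, where $I$ and $J$ are disjoint, $|I|=6q$ and $|J|=q$. Each $P_c$ is a $t\times t$ matrix of polynomials of degree at most two. It depends only on the $x_i$ with $i$ in a set $I_c$ of size at most $6t^2$, and each $i$ lies in at most $Dt^2$ of these sets.

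Substitute $x_i=x_i^0+x_i^1+x_i^2$, with superscripts in $\mathbb{Z}_3$. A monomial involves at most two superscripts, so we can write
$$
P_c(x^0+x^1+x^2)=\sum_{j\in\mathbb{Z}_3}P_c^j(x^j,x^{j+1}).
$$
Introduce further variables $y_c^j\in\F^{t\times t}$. For $c\in J$ and $j\in\mathbb{Z}_3$, the \emph{test} $(c,j)$ is the equation
\begin{equation}\label{eq:test}
P_c^j(x^j,x^{j+1})=y_c^j+y_c^{j+1}.
\end{equation}
The three tests with a given $c$ sum to the constraint $P_c(x)=0$.

A \emph{block} is an element of $(I\cup J)\times\mathbb{Z}_3$, so there are $B=21q$ blocks. The blocks of test $(c,j)$ are those in $(I_c\cup\{c\})\times\{j,j+1\}$. Two distinct tests $(c,j)$ and $(c',j')$ are \emph{neighbors} if $c=c'$ or $I_c\cap I_{c'}\neq\emptyset$. A test has at most $\Delta$ blocks and at most $\Delta-1$ neighbors, and a block belongs to at most $\Delta$ tests.

\begin{definition}[Table]
The \emph{value} of $M\in\F^{k\times k}$, denoted $\val(M)$, is the sum of the three consecutive $t\times t$ submatrices along its diagonal. A \emph{table} assigns a matrix $M_\beta\in\F^{k\times k}$ to each block $\beta$. It \emph{passes} a test if~\eqref{eq:test} holds with $x_i^j=\val(M_{(i,j)})$ and $y_c^j=\val(M_{(c,j)})$. It is \emph{valid} if it passes all tests.
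\end{definition}

If the formula is far, then every $x$ violates at least $\delta r/t^2$ constraints. Hence every table fails at least $\delta q/2$ tests.

If the formula is satisfiable, we fix a solution $x$ of the constraints and define the \emph{random valid table} as follows, all choices being independent. Choose each triple $(x_i^0,x_i^1,x_i^2)$ uniformly among those with sum $x_i$. Choose each $y_c^0$ uniformly, and solve~\eqref{eq:test} for $y_c^1$ and $y_c^2$. Then choose each $M_\beta$ uniformly among the matrices with the required value.

\paragraph{Views}
The vertices of our graph will be partial descriptions of a table.

\begin{definition}[Views]
A \emph{left query} consists of a set $O$ of tests, no two of them neighbors, and a non-zero $a_\beta\in\F^k$ for each closed block $\beta$. Here a block is \emph{open} if it belongs to a test in $O$, and \emph{closed} otherwise. An answer gives a vector $z_\beta\in\F^k$ for each closed block and a matrix $M_\beta$ for each open block, such that the tests in $O$ are passed.

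A \emph{right query} consists of a non-zero $a'_\beta\in\F^k$ for every block. An answer gives a vector $z'_\beta\in\F^k$ for every block.

A \emph{view} is a query together with an answer. A left view and a right view are \emph{compatible} if
\begin{equation}\label{eq:compatible}
z_\beta\cdot a'_\beta=a_\beta\cdot z'_\beta\ \text{ at each closed block},\qquad
M_\beta a'_\beta=z'_\beta\ \text{ at each open block}.
\end{equation}
\end{definition}
\noindent A valid table answers queries by $z_\beta=M_\beta^{\top}a_\beta$, by $z'_\beta=M_\beta a'_\beta$, and by its own matrices at open blocks. The views obtained in this way are said to \emph{agree} with the table. A left view and a right view that agree with the same table are compatible.

To choose $O$, \emph{propose} each test independently with probability $\zeta$, and keep the proposed tests that have no proposed neighbor. The \emph{type} of $O$ is the pair $(|O|,o)$, where $o$ is the number of open blocks. We have $\E[o]\leq3q\zeta\Delta\leq B/(2k)$, and there are at most $(B+1)^2$ types. By Markov's inequality, some type with $o\leq B/k$ has probability at least $1/(2(B+1)^2)$. We fix such a type and, from now on, allow only left queries of this type.

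The tests in $O$ have disjoint sets of blocks, and each determines the value of one of its blocks from the others. So the numbers of answers to a left query and to a right query are, respectively,
$$
Z=2^{k(B-o)+k^2o-t^2|O|}\leq2^{2kB}\qquad\text{and}\qquad Z'=2^{kB}.
$$
For any left query and any right query, the number of compatible pairs of answers is
\begin{equation}\label{eq:p}
1/p:=2^{(2k-1)(B-o)+k^2o-t^2|O|}\geq2^q,
\end{equation}
where we used $|O|\leq o$. None of these three numbers depends on the queries.

A \emph{random left view} has $O$ drawn as above conditioned on the fixed type, independent uniform non-zero $a_\beta$, and a uniform answer. A \emph{random right view} has a uniform query and a uniform answer. The \emph{mass} $\mu$ of a set of left views is $Z$ times its probability, and the mass of a set of right views is $Z'$ times its probability. On either side, the views that agree with a given valid table have mass exactly $1$.

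\paragraph{The instance}
Let $K$ be the power of two with $q^3\leq K<2q^3$. The bipartite graph $G$ has $KZ$ left vertices and $KZ'$ right vertices. Each vertex receives an independent random view of its side, and two vertices are adjacent if their views are compatible. A set of views of mass $\mu$ thus receives $K\mu$ vertices in expectation. We output the graph instance of $G$. Its number of edges $m$ and the total number of vertices $N$ satisfy
\begin{equation}\label{eq:size}
N\leq2^{3kB}=2^{189tq},\qquad m\leq2^{378tq}.
\end{equation}

The construction does not use a satisfying assignment. The type can be found by enumerating the $2^{3q}$ sets of proposals. Views can be drawn by rejection sampling with a polynomial cutoff, at a total failure probability of $o(1)$. The running time is therefore $2^{O(tq)}=2^{O(r/t)}$, with an absolute constant in the exponent.

\paragraph{The satisfiable case}
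We first show that every edge is equally likely to agree with the random valid table.

\begin{claim}[Uniform answers]\label{claim:uniform}
Suppose the formula is satisfiable. For any compatible pair of views, the probability that both agree with the random valid table is $p$.
\end{claim}
\begin{proof}
Fix the two queries. By~\eqref{eq:p}, it suffices to show that the answers of the table are uniform among compatible pairs of answers.

Consider a test $(c,j)\in O$. The shares $x_i^j,x_i^{j+1}$ for $i\in I_c$ are independent and uniform. The value $y_c^j$ is uniform and independent of them, since it is $y_c^0$ plus a function of the shares. The remaining value $y_c^{j+1}$ is determined by the test. Different tests in $O$ involve disjoint random choices, because they are not neighbors. All fibers of $\val$ have the same size, so the open matrices are uniform among those passing the tests in $O$. They determine the right answers at the open blocks.

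Now condition on the open matrices and on the values of all blocks. The closed matrices are then independent. It remains to show that, for uniform $M$ and non-zero $a,a'$, the pair $(M^\top a,Ma')$ is uniform on the hyperplane $\{(z,z'):z\cdot a'=a\cdot z'\}$ conditionally on $\val(M)$.

The map $M\mapsto(\val(M),M^\top a,Ma')$ is linear. A linear relation satisfied by its image is a triple $(Y,u,u')\in\F^{t\times t}\times\F^k\times\F^k$ with
$$
\mathrm{diag}(Y,Y,Y)=a\,u^\top+u'\,(a')^\top.
$$
The left side has rank $3\,\mathrm{rank}(Y)$ and the right side has rank at most two. So $Y=0$, and then $(u,u')$ is $(0,0)$ or $(a',a)$. The image is therefore the product of $\F^{t\times t}$ with the hyperplane, as required.
\end{proof}

\begin{claim}[A short hierarchy]\label{claim:yes}
If the formula is satisfiable then, with probability $1-o(1)$, we have $m\geq2^q$ and $\Gamma^*\leq700\,m$.
\end{claim}
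\begin{proof}
The vertices that agree with a given valid table form a biclique. The size of each of its sides is binomial with mean $K$. By Chernoff's bound, all these sizes, for all valid tables, lie in $[K/2,2K]$ except with probability at most $4\cdot2^{k^2B}e^{-K/8}=o(1)$. Fix a graph $G$ with this property. By Claim~\ref{claim:uniform}, the biclique of the random valid table has $pm$ edges in expectation. Hence
\begin{equation}\label{eq:edges}
K^2/p\leq4m,
\end{equation}
and $m\geq2^q$ by~\eqref{eq:p}.

Draw independent random valid tables $\pi_1,\pi_2,\ldots$. Let $H_i$ be the set of edges that lie in the biclique of $\pi_i$ and in no earlier one. Almost surely these sets partition the edges. Given $\pi_i$, each edge of its biclique belongs to $H_i$ with probability $\theta_i=(1-p)^{i-1}$. Note that $\sum_i\sqrt{\theta_i}\leq2/p$.

Place the edges of the biclique of $\pi_i$ in a $2K\times2K$ grid, with a row for each left vertex and a column for each right vertex. Some rows and columns may be empty. Halving rows and columns in turn gives a hierarchy of boxes. For $0\leq\ell\leq2\log_2(2K)$, level $\ell$ consists of $4K^2/2^\ell$ boxes. Each has $2^\ell$ cells, and at most $3\cdot2^{\ell/2}$ rows and columns in total. Restrict this hierarchy to $H_i$, by deleting the boxes that miss $H_i$ and suppressing vertices with one child. The merging cost of the restriction is at most $\sum_Qf(H_i\cap Q)$, where $Q$ ranges over all boxes.

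For a box $Q$ at level $\ell$,
$$
\E[f(H_i\cap Q)\mid\pi_i]\leq\min\{3\cdot2^{\ell/2},\,2\theta_i2^\ell\}\leq3\sqrt{\theta_i}\,2^{3\ell/4},
$$
where we bounded the minimum by the geometric mean. Summing over the boxes at level $\ell$ and over $i$, and using~\eqref{eq:edges}, the expected contribution of level $\ell$ is at most
\begin{equation}\label{eq:level}
24\,(K^2/p)\,2^{-\ell/4}\leq96\,m\,2^{-\ell/4}.
\end{equation}
Since $\sum_{\ell\geq0}2^{-\ell/4}<7$, the hierarchies on the sets $H_i$ have total expected cost at most $672\,m$.

At the top level, \eqref{eq:level} reads $\E\sum_if(H_i)\leq96\,m/\sqrt{2K}$. At most $m$ of the sets $H_i$ are non-empty. Joining their hierarchies by a balanced binary tree therefore adds at most $96\,m\lceil\log_2m\rceil/\sqrt{2K}$ in expectation. This is $o(m)$, by~\eqref{eq:size} and $K\geq q^3$. Some outcome thus has cost at most $700\,m$.
\end{proof}

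\paragraph{The far case}
We now bound the mass of any two mutually compatible sets of views. A view has a \emph{symbol} at each block: a pair $(a,z)$ or a matrix $M$ for a left view, and a pair $(a',z')$ for a right view. Condition~\eqref{eq:compatible} says that the two symbols are compatible at every block.

\begin{definition}[Rectangle]
A \emph{rectangle} specifies, for each block $\beta$, a set $\cA_\beta$ of left symbols and a set $\cB_\beta$ of right symbols, such that each element of $\cA_\beta$ is compatible with each element of $\cB_\beta$. Its \emph{sides} are the set $\cA$ of left views and the set $\cB$ of right views that use only these symbols. A block $\beta$ is \emph{honest} if $\cB_\beta=\{(a',Ma'):a'\neq0\}$ for some matrix $M$, and \emph{dishonest} otherwise.
\end{definition}
\noindent Any two mutually compatible sets of views lie in the sides of a rectangle, namely the one given by the symbols they use. For a rectangle, let
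$$
\phi_\beta=\frac{\text{number of pairs $(a,z)$ in $\cA_\beta$}}{2^k-1},\qquad
\psi_\beta=\frac{|\cB_\beta|}{2^k-1}.
$$
The next claim refines the usual dimension bound for the inner product function.

\begin{claim}[One block]\label{claim:block}
Every block satisfies $\phi_\beta\psi_\beta\leq1$, and a dishonest block satisfies $\phi_\beta\psi_\beta\leq1-\kappa$.
\end{claim}
\begin{proof}
Let $V,V'\subseteq\F^{2k}$ be the spans of the pairs in $\cA_\beta$ and in $\cB_\beta$. They are orthogonal for the non-degenerate bilinear form $z\cdot a'+a\cdot z'$, so $|V||V'|\leq2^{2k}$. Let $e,e'\leq k$ be the dimensions of their projections to the first component. Counting vectors with a non-zero first component gives
$$
(2^k-1)^2\phi_\beta\psi_\beta\leq|V|(1-2^{-e})\,|V'|(1-2^{-e'})\leq(2^k-1)^2.
$$
Suppose that equality holds throughout. Then $e=e'=k$, and $\cB_\beta$ contains every vector of $V'$ with a non-zero first component. As $e=k$, orthogonality forces $z'=0$ whenever $(0,z')\in V'$. As $e'=k$, the space $V'$ is then the graph of a linear map on $\F^k$, and the block is honest. For a dishonest block, the left side is therefore an integer at most $(2^k-1)^2-1$, which proves the claim.
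\end{proof}

\begin{claim}[Rectangles are small]\label{claim:rectangle}
If the formula is far, then every rectangle satisfies $\mu(\cA)\mu(\cB)\leq2^{-2\eta q}$.
\end{claim}
\begin{proof}
Let $g$ be the number of dishonest blocks. Form a table by taking the matrix that defines $\cB_\beta$ at each honest block, and the zero matrix elsewhere. Let $F$ be the set of tests that this table fails and whose blocks are all honest. At most $\Delta g$ tests contain a dishonest block, so
\begin{equation}\label{eq:failed}
|F|+\Delta g\geq\delta q/2.
\end{equation}

For a set $O$, let $\nu(O)$ be the number of ways to choose a matrix from $\cA_\beta$ at each open block so that the tests in $O$ are passed. By the definition of mass, $\mu(\cA)\mu(\cB)$ is the expectation, conditioned on the type of $O$, of
$$
\Pi(O)=\prod_{\beta\text{ closed}}\phi_\beta\psi_\beta\ \cdot\ \nu(O)\prod_{\beta\text{ open}}\psi_\beta.
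$$
At an honest block, $\psi_\beta=1$ and the only matrix that $\cA_\beta$ can contain is the one in our table. In particular, $\nu(O)=0$ if $O$ meets $F$. At a dishonest block, $\psi_\beta\leq2^k$ and there are at most $2^{k^2}$ matrices. Such a block, if open, therefore contributes a factor of at most $2^{k^2+k}\leq(1-\kappa)2^{k^2+k+1}$.

Let $X$ be the number of proposed tests that contain a dishonest block. At most $\Delta X$ dishonest blocks are open, so Claim~\ref{claim:block} gives
$$
\Pi(O)\leq(1-\kappa)^g\,\Lambda^X\,\mathbf{1}\{O\cap F=\emptyset\}.
$$
We remove the conditioning on the type and apply the Cauchy--Schwarz inequality to get
\begin{equation}\label{eq:cs}
\mu(\cA)\mu(\cB)\leq2(B+1)^2\,e^{-\kappa g}\,\E[\Lambda^{2X}]^{1/2}\,\Pr[O\cap F=\emptyset]^{1/2},
\end{equation}
where the proposals are now independent. By the choice of $\zeta$,
$$
\E[\Lambda^{2X}]\leq(1+\zeta\Lambda^2)^{\Delta g}\leq e^{\kappa g}.
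$$

To bound the probability in~\eqref{eq:cs}, greedily select at least $|F|/\Delta^2$ tests of $F$ that are pairwise at distance at least three in the neighbor graph. The events that these tests belong to $O$ are independent, and each has probability at least $\zeta(1-\Delta\zeta)\geq\zeta/2$. Hence $\Pr[O\cap F=\emptyset]\leq\exp(-\zeta|F|/(2\Delta^2))$. Substituting in~\eqref{eq:cs}, and using $\kappa/2\geq\zeta/(4\Delta)$ and~\eqref{eq:failed}, we obtain
$$
\mu(\cA)\mu(\cB)\leq2(B+1)^2\exp\Bigl(-\frac{\kappa g}{2}-\frac{\zeta|F|}{4\Delta^2}\Bigr)
\leq2(B+1)^2e^{-2\eta q}.
$$
This is at most $2^{-2\eta q}$ for large $q$.
\end{proof}

Claim~\ref{claim:rectangle} excludes large bicliques from $G$. For the length bound we must exclude dense subgraphs of every shape, up to a size exponential in $q$. We do this in two steps. Let $\Sigma=2^{2k+1}+2^{k^2}$, which bounds the total number of left and right symbols at a block, and set
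$$
R=\Bigl\lceil\frac{42\Sigma+2}{\eta}\Bigr\rceil,\qquad
\rho=\Bigl\lceil\frac{1512\,tR}{\eta}\Bigr\rceil,\qquad
\gamma=\frac{\eta}{8R}.
$$
These constants do not depend on $q$. For a set $Y$ of vertices on one side of $G$, let $Y^\perp$ be the set of all views of the other side, sampled or not, that are compatible with the view of every vertex in $Y$.

\begin{claim}[Common neighborhoods]\label{claim:common}
If the formula is far then, with probability $1-o(1)$, every set $Y$ of $R$ vertices on one side of $G$ satisfies $\mu(Y^\perp)\leq2^{-\eta q}$.
\end{claim}
\begin{proof}
A fixed set of views of mass at most $2^{-\eta q}$ receives $R$ or more vertices with probability at most
$$
(K2^{-\eta q})^R\leq2^{-\eta qR/2}\leq2^{-(21\Sigma+1)q}.
$$
There are at most $2^{\Sigma B}=2^{21\Sigma q}$ rectangles. So, with probability at least $1-2^{1-q}$, every side of a rectangle that receives $R$ or more vertices has mass greater than $2^{-\eta q}$. The views of $Y$ and the set $Y^\perp$ lie in opposite sides of a rectangle, and Claim~\ref{claim:rectangle} completes the proof.
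\end{proof}

\begin{claim}[Small subgraphs are sparse]\label{claim:sparse}
If the formula is far then, with probability $1-o(1)$, every set of $v\leq2^{\gamma q}$ vertices of $G$ spans at most $\rho v$ edges.
\end{claim}
\begin{proof}
A \emph{pattern} of length $v$ assigns a side to each of $v$ ordered positions and declares at most $Rv/\rho$ positions \emph{free}. For each other position, it designates $R$ earlier positions on the opposite side. There are at most $(4v^R)^v$ patterns of length $v$.

A sequence of distinct vertices on the prescribed sides \emph{realizes} the pattern if the following holds at each position that is not free: the set $Y$ of designated vertices has $\mu(Y^\perp)\leq2^{-\eta q}$, and the view of the vertex at that position lies in $Y^\perp$.

Suppose that the conclusion of Claim~\ref{claim:common} holds and the present one fails. Repeatedly deleting vertices of degree at most $\rho$ from an offending set leaves a subgraph of minimum degree greater than $\rho$ on $v$ vertices, where $1\leq v\leq2^{\gamma q}$. In a uniformly random order of these vertices, each has fewer than $R$ earlier neighbors with probability at most $R/\rho$. So some order has at most $Rv/\rho$ such vertices, and this order realizes a pattern.

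It remains to show that realizations are unlikely. Fix a pattern and reveal the views along a sequence in order. A free position has at most $N$ choices of vertex. Any other left position has at most $KZ$ choices, and each meets its requirement with conditional probability at most $2^{-\eta q}/Z$. The same holds on the right with $Z'$. At least half of the positions are not free, and $K2^{-\eta q}\leq1$. Hence the expected number of realizations of patterns of length $v$ is at most
$$
(4v^R)^v\,N^{Rv/\rho}\,(K2^{-\eta q})^{v/2}.
$$
For $v\leq2^{\gamma q}$ we have $v^R\leq2^{\eta q/8}$, and~\eqref{eq:size} gives $N^{R/\rho}\leq2^{\eta q/8}$. The expectation is thus at most $(4\sqrt K\,2^{-\eta q/4})^v$. The sum of this bound over $v\geq1$ is $o(1)$.
\end{proof}

\begin{claim}[All hierarchies are long]\label{claim:no}
Let $\varepsilon=\gamma/(756\,\rho t)$. If the formula is far then, with probability $1-o(1)$, either $m<2^q$ or $\Gamma^*\geq\varepsilon\,m\log_2m$.
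\end{claim}
\begin{proof}
Assume that $m\geq2^q$ and that the conclusion of Claim~\ref{claim:sparse} holds. Let $b=\lfloor2^{\gamma q-1}\rfloor$. A set $A$ of at most $b$ edges touches at most $2^{\gamma q}$ vertices, so $f(A)\geq|A|/\rho=w(A)/(2\rho)$. Since $b\leq m$, every label has $|X_j|=2\leq W/b$. Claim~\ref{claim:length} with $U=L$ and $\lambda=1/(2\rho)$, followed by~\eqref{eq:size}, gives
\[
\Gamma^*\geq\frac m\rho\ln b\geq\frac{\gamma q}{2\rho}\,m\geq\varepsilon\,m\log_2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $d$, constructing $G$ and running an $O(m^d)$-time algorithm on it takes time $2^{O(dr/t)}$, with an absolute constant in the exponent. Choose $t$ so that this is $O(2^{\xi r})$, and let $\varepsilon_d$ be the corresponding constant of Claim~\ref{claim:no}.

Suppose that a distinguishing algorithm as in the theorem exists. By a constant number of repetitions, we may assume that it errs with probability at most $1/4$. Given a formula, construct $G$. Answer ``satisfiable'' if $m\geq2^q$ and the algorithm reports $\Gamma^*\leq700\,m$, and answer ``far'' otherwise. By Claims~\ref{claim:yes} and~\ref{claim:no}, the answer is correct with probability at least $3/4-o(1)$. This contradicts randomized Gap-ETH and proves the first statement.

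For the second statement, recall that $n\leq2m$. By Claim~\ref{claim:costs}, the two cases of the theorem have $C^*\leq1402\,m$ and $C^*\geq(\varepsilon_d/2)\,m\log_2m$, respectively. Suppose that either cost has a polynomial-time $o(\log m)$-approximation, and let $d$ be such that running it and evaluating its output takes time $O(m^d)$ on graph instances. In the first case it finds, with probability at least $2/3$, a tree of cost $o(m\log m)$. In the second case, for large $m$, no such tree exists. The algorithm therefore distinguishes the two cases, which we have shown to be impossible.
\end{proof}

\end{document}
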